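# Adaptive Bidding in Expectation: Optimal Error Exponents at Small Feasibility Margins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bidding agent must win $d=fn$ of $n$ second price auctions at an average price $t$. When the price distribution is known, feasible targets can be met exactly in expectation. We determine how closely they can be met when it is unknown. We assume i.i.d. prices in $[0,1]$ with a known lower bound on their variance, fixed $f$ and $t$, and known feasibility margins that tend to zero more slowly than $\sqrt{\log n/n}$. The minimax error in expected quantity and spend is then $\exp(-(\pi^2/8+o(1))A)$, where $A$ is a sample size times a squared standardized margin. This exponent is $\pi^2/4$ times the corresponding Chernoff exponent.

We prove matching bounds both when all prices are announced and when only the winner sees the price. Hiding prices leaves the exponent unchanged at the overspending edge of feasibility. At the underspending edge it reduces the sample size from $n$ to $\min\{n,d/(1-t)\}$. Our agents win exactly $d$ impressions on every run. We do not claim that they are computationally efficient.

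**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Guaranteed delivery, censored feedback, error exponents, lower bounds

## 1. INTRODUCTION

A display advertising campaign specifies how many impressions to buy and how much to spend on them. Ghosh, Rubinstein, Vassilvitskii and Zinkevich [6] studied agents that treat both numbers as targets, so that underspending is also an error. They observed that a known price distribution lets an agent meet both targets exactly in expectation.

For an unknown distribution, they bounded the expected performance given an exploration phase, with relative errors that decay polynomially in its length. When only winners see prices, their spend bound also has a multiplicative factor $\phi>1$, and their algorithm can underspend by a constant factor. We ask how much error in expectation is unavoidable.

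Fix $f,t\in(0,1)$. There are $n$ auctions, the target quantity is the integer $d=fn$, and the target spend is $T=td$. The highest external bids, or *prices*, are i.i.d. from a distribution $\mathcal P$, scaled to lie in $[0,1]$. A bid that is at least the price wins and pays the price. An agent may randomize or abstain, and it stops bidding once it has $d$ impressions. If it wins $D$ impressions and spends $S$, its **error** is
$$\operatorname{err}(\mathcal P)=|\mathbb E D-d|+|\mathbb E S-T|.$$
We use the two information models of [6].

- **Fully Observable Exchange.** Each price is revealed after its auction.
- **Partially Observable Exchange.** The agent sees a price only when it pays that price.

Let $\mu$ be the mean price, and let $\ell=f^{-1}\int_0^f\mathcal P^{-1}(u)\,du$ be the mean of the cheapest fraction $f$ of prices. The targets are feasible when $\ell\le t\le\mu$. Put $\tau=f(1-t)$.

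**DEFINITION 1.** Fix $0<\eta<\min\{t(1-t),\tau(1-\tau)\}$. Let the margins $\delta_-,\delta_+>0$ satisfy $\delta_\pm\to0$ and $n\delta_\pm^2/\log n\to\infty$. The class $\mathcal C$ consists of all distributions on $[0,1]$ with
$$\ell\le t-\delta_-,\qquad \mu\ge t+\delta_+,\qquad \operatorname{Var}X\ge\eta .$$
Agents know these parameters but not $\mathcal P$.

**THEOREM 2.** *Let $N=n$ in the fully observable exchange and $N=\min\{n,d/(1-t)\}$ in the partially observable exchange. Define*
$$A_-=\frac{n(f\delta_-)^2}{\tau(1-\tau)},\qquad A_+=\frac{N\delta_+^2}{t(1-t)},\qquad A=\min\{A_-,A_+\}.$$
*For every $\epsilon>0$ and all large $n$:*

1. *Some agent has error at most $e^{-(\pi^2/8-\epsilon)A}$ on all of $\mathcal C$. It always wins exactly $d$ impressions, and on $\mathcal C$ it has $\mathbb E|S-T|=O(\sqrt{n\log n})$.*
2. *Every agent has error at least $e^{-(\pi^2/8+\epsilon)A}$ on some $\mathcal P\in\mathcal C$ that has a positive density on $(0,1)$.*

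Since the theorem holds along every admissible sequence of margins, a diagonal argument gives the same error bounds for fixed margins that are small enough in terms of $\epsilon,f,t,\eta$. For such margins the optimal error is $e^{-\Theta(n)}$.

The constant $\pi^2/8\approx1.23$ is larger than concentration bounds suggest. Take prices in $\{0,1\}$ with $\ell=t-\delta_-$. With probability $e^{-(1/2+o(1))A_-}$, even the $d$ cheapest impressions cost more than $T$, so any agent that fills its quota overspends. When $A=A_-$, the optimal error is far smaller than this probability. The agent compensates for those runs on other runs, without knowing $\mathcal P$.

The theorem also qualifies the experimental finding of [6] that partial information costs little. Hiding prices does not affect $A_-$, and it affects $A_+$ exactly when $f<1-t$. For $f=0.01$ and $t=0.2$, it divides $A_+$ by 80.

In Section 2 we give the algorithm *Pace-Or-Audit* and a matching lower bound for the fully observable exchange. In Section 3 we adapt both to the partially observable exchange.

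**Related work:** Work after [6] includes budgeted bidding with censored prices [2], adaptive pacing [3], and allocation under two-sided constraints [13]. Agrawal and Devanur [1] steer the average outcome of a finite-armed bandit to within $\tilde O(n^{-1/2})$ of a convex target. Braverman et al. [4] obtain tight adversarial regret against experts that follow a spending plan. These results concern regret or approximate feasibility, and we know of no earlier exponential upper bound, or matching lower bound, for the error defined above. Our pacing subroutine uses a standard gradient update in the spirit of [3], and we do not claim its square-root accuracy as new.

The closest results on exponentially small bias concern Bernoulli factories, which turn a coin of unknown bias into a coin with a prescribed function of that bias [8, 10]. Dughmi et al. [5] used them in mechanism design. Nacu and Peres [10] obtain exponentially small errors for linear functions from Chernoff bounds, and connect exponential rates to analyticity. Lemmas 6 and 10 below go past the Chernoff rate and identify the best one. Combining linear programming duality with complex analysis is a method from population recovery [9, 11].

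## 2. FULLY OBSERVABLE EXCHANGE

The agent usually runs a pacing rule, which has a small but unknown bias. Occasionally it runs an *audit* instead. The audit estimates that bias and deliberately misses the spend target in the opposite direction. Through Section 2.3 the analysis applies to either value of $N$.

We use two identities. The first is a standard formula for a tail mean [12]:
$$f\ell=\max_{q\in\mathbb R}\{fq-\mathbb E(q-X)_+\}.\tag{1}$$
It holds because $\mathbb E(q-X)_+\ge\int_0^f(q-\mathcal P^{-1}(u))\,du$, with equality at $q=\mathcal P^{-1}(f)\in[0,1]$.

For the second, define the *saving* of a bid $b$ as $\operatorname{sav}(b)=\mathbb E[(\mu-X)\mathbf 1\{X\le b\}]\ge0$. An agent that bids $b_1,\dots,b_n$ has
$$\mathbb E S=\mu\,\mathbb E D-\mathbb E\sum_i\operatorname{sav}(b_i).\tag{2}$$
Abstaining and bidding 1 both save nothing. A uniform random bid in $[0,1]$ saves $\mathbb E[(\mu-X)(1-X)]=\operatorname{Var}X$.

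Identity (1) turns feasibility into a list of conditions on coins.

**DEFINITION 3.** There are $n+2$ **tests** $j$, with the following data.

| test $j$ | $g_j(x)$ | $a_j$ | $\delta_j$ | $N_j$ |
|---|---|---|---|---|
| $*$ | $x$ | $t$ | $\delta_+$ | $N$ |
| $q\in\{0,\frac1n,\dots,1\}$ | $(q-x)_++f(1-q)$ | $\tau$ | $f\delta_-$ | $n$ |

The **$j$-coin** of a price $x$ shows heads with probability $g_j(x)$. Write $p_j=\mathbb E g_j(X)$.

For $\mathcal P\in\mathcal C$ we have $p_j\ge a_j+\delta_j$ for all $j$, by (1). The $p_j$ are also bounded away from 1. Indeed $p_*\le1-\eta$, and $(q-x)_+\le q(1-x)$ gives $p_q\le\max\{1-t,f\}$. Note that $A=\min_j N_j\delta_j^2/(a_j(1-a_j))$.

Fix $\epsilon\in(0,1/10)$. Constants may depend on $f,t,\eta,\epsilon$, and all estimates are for large $n$, uniformly over $\mathcal C$. We call a quantity *negligible* if it is $O(e^{-cn})$ for a constant $c>0$. Since $A=o(n)$, negligible terms do not affect our bounds. Set
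$$\gamma=\tfrac{\epsilon}{5}\min\{f,1-f\},\quad m=\lceil n/R\rceil,\quad M=2m,\quad \theta=\frac{\eta}{5R},\quad \rho=C_1\sqrt{\frac{\log n}{n}},$$
$$L_j=\lfloor(1-\epsilon)N_j\rfloor,\qquad k_j=M(a_j+2\epsilon\delta_j).$$
The constants $R,C_1,C_2$, the estimates in the algorithm, and the subroutine *Probe* are specified in Sections 2.1–2.3.

Divide the auctions into $R$ blocks. Each has a length $m'\in\{m-1,m\}$ and an integer quota $d'$ with $|d'-fm'|\le1$, and the quotas sum to $d$. A run of $m'$ auctions is *guarded with quota $d'$* if the agent abstains once it has $d'$ wins and bids 1 once it has $m'-d'$ losses. Abstentions count as losses. The guard overrides other instructions and ensures exactly $d'$ wins.

**Algorithm** *Pace-Or-Audit*

1. With probability $1-\rho$, run *Pace* on every block and stop.
2. Otherwise execute Lines 3–7, with the $n$ auctions guarded with quota $d$.
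3. Pick a test $j$ uniformly. Bid 1 in $C_2m$ auctions. From disjoint parts of this sample compute $Z_0$, $(\hat b_{jk})_k$, $V$ and $Z_2$.
4. Set $Z_1\leftarrow0$. With probability $1/n$, call *Probe*$(j)$. If it returns $K$, set $Z_1\leftarrow n(n+2)\sum_{k\le k_j}\hat b_{jk}\psi_{jk}(K)$.
5. Set $\Theta\leftarrow\theta d+(1-\rho)(Z_0+Z_1)/\rho-Z_2$.
6. Round $V\Theta$ randomly to an adjacent integer $J$, preserving its mean. Place $J$ independent uniform bids.
7. Bid 1 in the remaining auctions.

**Subroutine** *Pace* (guarded with quota $d'$)

8. Bid 1 and observe the price $X$. Set $t'\leftarrow t+\rho(t+\theta-X)/(1-\rho)$ and $x\leftarrow0$.
9. For $i=2,\dots,m'$:
   - *High round.* If the block's spend is below $ft'(i-1)$, bid 1 with probability $f$ and otherwise abstain.
   - *Low round.* If not, bid $x$ and set $x\leftarrow x+(f-I)/\sqrt m$, where $I$ indicates a win. A negative bid means abstention.

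### 2.1 The Bias of Pacing

**LEMMA 4.** *Let $Q$ be a distribution on $[0,1]$ with $\ell_Q\le t'\le\mu_Q$ for every possible $t'$. Suppose that prices are i.i.d. from $Q$, or are drawn without replacement from $M$ numbers whose empirical distribution is $Q$. Then the spend $S'$ of a block satisfies $\mathbb E|S'-d't'|=O(\sqrt{m\log m})$, with a constant depending only on $f$.*

PROOF. Put $\Delta=\sqrt{m\log m}$ and first omit the guard. The following two facts hold together with probability $1-O(1/m)$.

- The conditional CDF of each price given the past is uniformly within $O(\Delta/m)$ of $Q$. Without replacement, the undrawn numbers form a random subset of size at least $m$, so this follows from Hoeffding's inequality [7] and a union bound.
- Each of the bounded martingale difference sequences used below sums to $O(\Delta)$ on every time interval, by Azuma's inequality and a union bound.

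The variable $x$ rises when negative and falls when at least 1, so it stays in $[-m^{-1/2},1+m^{-1/2}]$. Telescoping $x$ and $x^2$ over the low rounds of any interval gives
$$\Big|\sum(I-f)\Big|\le3\sqrt m,\qquad \sum x(I-f)\le3\sqrt m .$$
The payment in a low round is
$$XI=x(I-f)+[fx-(x-X)_+].$$
By (1), the bracket has conditional mean at most $ft'+O(\Delta/m)$. So the low rounds of any interval cost at most $ft'$ each, up to $O(\Delta)$ in total. A high round has conditional mean payment at least $ft'-O(\Delta/m)$. So the high rounds of any interval cost at least $ft'$ each, up to $O(\Delta)$ in total.

Consider the spend after $i$ rounds minus $ft'i$. If this ends nonnegative, then all but one of the rounds since it was last negative (or since the start) are low. If it ends negative, the same holds with the signs reversed and high rounds in place of low ones. In both cases it ends within $O(\Delta)$ of zero.

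The number of wins after $i$ rounds is $fi+O(\Delta)$ for every $i$. The guard therefore acts only in the last $O(\Delta)$ rounds, and changes the spend by $O(\Delta)$. The exceptional event contributes $O(1)$ to the expectation. ∎

Let $B=\mathbb E\sum_{\text{blocks}}(S'-d't')$ be the bias of pacing. We split it into a part that has a small unbiased estimator and a part due to samples that fail a test. Write $\operatorname{bin}(M,p;k)=\binom Mk p^k(1-p)^{M-k}$.

**LEMMA 5.** *There are symmetric functions $Z_0$ and $\beta_j$ of $M$ prices, not depending on $\mathcal P$, such that*
$$B=\mathbb E Z_0+\sum_j\sum_{k\le k_j}b_{jk}\operatorname{bin}(M,p_j;k).\tag{3}$$
*Here $b_{jk}$ is the mean of $\beta_j$ given that exactly $k$ of the $M$ $j$-coins show heads. Moreover $|\beta_j|\le n$ and $|Z_0|\le C_0\sqrt{n\log n}$, where $C_0$ does not depend on $C_1$.*

PROOF. For a list $\mathbf x$ of $M$ prices, let $\beta(\mathbf x)$ be the mean of $\sum(S'-d't')$ when each block is separately fed draws from $\mathbf x$ without replacement. Then $\beta$ is symmetric and $|\beta|\le n$. If $\mathbf x$ is i.i.d. from $\mathcal P$, then $\mathbb E\beta=B$.

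Say that $\mathbf x$ *passes* test $j$ if the average of $g_j$ over $\mathbf x$ is at least $a_j+\epsilon\delta_j$. Suppose it passes every test. Since $g_q$ is 1-Lipschitz in $q$, (1) shows that its empirical distribution $Q$ has $\ell_Q\le t-\epsilon\delta_-+1/d$. Also $\mu_Q\ge t+\epsilon\delta_+$. As $|t'-t|=O(\rho)=o(\delta_\pm)$, Lemma 4 gives $|\beta(\mathbf x)|=O(\sqrt{n\log n})$.

Let $\beta_j(\mathbf x)=\beta(\mathbf x)$ if $j$ is the first test that $\mathbf x$ fails, and let it be zero otherwise. With $K_j$ the number of heads among the $j$-coins of $\mathbf x$, define
$$Z_0(\mathbf x)=\beta(\mathbf x)-\sum_j\beta_j(\mathbf x)\Pr[K_j\le k_j\mid\mathbf x].$$
Taking expectations gives (3). On lists that pass every test, $Z_0=\beta$. On a list whose first failure is $j$, Hoeffding's inequality gives $|Z_0|\le ne^{-2M\epsilon^2\delta_j^2}\le1$. ∎

### 2.2 Measuring Rare Events

The audit can shift its spend by only a limited amount. It therefore needs estimators of the binomial probabilities in (3) whose values are uniformly small, and the indicator of the event is too large. The next lemma supplies such estimators and is the source of the constant $\pi^2/8$.

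**LEMMA 6.** *Fix $0<h<\pi/2$. Let $L\to\infty$ and $\delta\to0$, with $a$ in a compact subset of $(0,1)$. Put $\sigma^2=a(1-a)$ and $\Lambda=L\delta^2/\sigma^2$, and suppose $\Lambda/\log L\to\infty$. There is $c>0$ such that the following holds for large $L$. For every $\varphi:\{0,\dots,L\}\to[-1,1]$ that vanishes above $La$, there is $\psi$ with $\max|\psi|\le e^{-c\Lambda}$ and*
$$|\mathbb E_p\varphi(K)-\mathbb E_p\psi(K)|\le e^{-h^2\Lambda/2}\quad\text{for all }p\in[a+\delta,1],$$
*where $K\sim\operatorname{Bin}(L,p)$.*

PROOF. *Duality.* The functions $p\mapsto\mathbb E_p\psi(K)$ with $\max|\psi|\le e^{-c\Lambda}$ form a compact convex subset of $C[a+\delta,1]$. By the Hahn–Banach theorem, its distance from $\mathbb E_p\varphi(K)$ is
$$\sup_\nu\Big\{\sum_k\varphi(k)w_k-e^{-c\Lambda}G\Big\},\qquad w_k=\int\operatorname{bin}(L,p;k)\,d\nu(p),\quad G=\sum_k|w_k| .$$
The supremum is over signed measures on $[a+\delta,1]$ of total variation at most 1. The expression in braces is at most $G$, so we may assume $G>e^{-h^2\Lambda/2}$. We will show that
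$$|w_k|\le e^{-2c\Lambda}G\quad\text{for }k\le La.\tag{4}$$
Since $L+1\le e^{c\Lambda}$, the expression is then nonpositive, and the lemma follows.

*Two bounds on a transform.* For complex $\omega$, write $s=\omega\delta/\sigma^2$ and define
$$\Phi(\omega)=\frac1G\sum_kw_ke^{-s(k-La)},\qquad v(\omega)=\frac{\log|\Phi(\omega)|}{\Lambda}+\operatorname{Re}\Big(\omega-\frac{\omega^2}2\Big).$$
The function $v$ is subharmonic.

The cumulant generating function of one toss minus $a$, evaluated at $-s$, is $-s(p-a)+s^2p(1-p)/2+O(|s|^3)$. Also $|p(1-p)-\sigma^2|\le p-a$. Hence, uniformly for $p\ge a+\delta$ and for $\omega$ in a fixed compact subset of $\{\operatorname{Re}\omega>0\}$,
$$\log\big|\mathbb E_pe^{-s(K-La)}\big|\le\Lambda\Big(\operatorname{Re}\Big(\frac{\omega^2}2-\omega\Big)+o(1)\Big)-\frac L2(p-a-\delta)\operatorname{Re}s.\tag{5}$$
Integrating against $\nu$ gives the first bound: $v\le h^2/2+o(1)$ on such sets.

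Now let $\operatorname{Re}\omega=\alpha$ for a fixed $\alpha\in(0,1/2)$. The terms with $k\ge L(a-2\delta)$ contribute at most $e^{2\alpha\Lambda}$ to $|\Phi|$. For smaller $k$, the modulus of $e^{-s(k-La)}$ is at most $e^{-2(1-\alpha)\Lambda}\le e^{-\Lambda}$ times its value at $\omega=1$. By (5) at $\omega=1$, these terms contribute at most $e^{(h^2/2-3/2+o(1))\Lambda}\le1$. This gives the second bound, $v(\alpha+iy)\le y^2/2+3\alpha+o(1)$. Combining the two, for bounded $y$,
$$v(\alpha+iy)\le W(y)+3\alpha+o(1),\qquad W(y)=\tfrac12\min\{y^2,h^2\}.$$

*Moving into the half-plane.* Let $H(x,y)$ be the Poisson extension of $W$ to $x>0$. Since $\frac12(W(y+u)+W(y-u))\le y^2/2+W(u)$,
$$H(x,y)\le\frac{y^2}2+\frac x\pi\int_{\mathbb R}\frac{W(u)}{u^2}\,du=\frac{y^2}2+\frac{2h}{\pi}x .$$
Also $H\to h^2/2$ at infinity. Apply the maximum principle on a fixed half-disc centered at $\alpha$, large enough that $H\ge h^2/2-\alpha$ on its arc. It gives $v(\alpha+x+iy)\le H(x,y)+3\alpha+o(1)$ there. Thus, for bounded $x\ge0$ and $y$,
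$$\frac{\log|\Phi(\alpha+x+iy)|}{\Lambda}\le-\Big(1-\frac{2h}\pi\Big)x+2\alpha+\frac{(\alpha+x)^2}2+o(1).\tag{6}$$
Because $h<\pi/2$, we can fix a small $x<1/2$, and then a smaller $\alpha$, so that the right side is at most $-2c$ for some $c\in(0,1/2)$.

*Large frequencies.* Keep $\omega=\alpha+x+iy$ and let $|\operatorname{Im}s|\le\pi$. With $p'=p+O(\delta)$ the exponentially tilted probability,
$$\big|\mathbb E_pe^{-s(K-La)}\big|=\mathbb E_pe^{-(\operatorname{Re}s)(K-La)}\cdot\big|1-p'+p'e^{-i\operatorname{Im}s}\big|^L .$$
Both factors are at most 1, the first by (5). If $p>(1+a)/2$, the first is $e^{-\Omega(L\delta)}\le e^{-3\Lambda}$, again by (5). Otherwise $p'$ is bounded away from 0 and 1, and the second is $e^{-\Omega(y^2\Lambda)}$. So there is a constant $y_0$ such that $|\Phi|\le e^{(h^2/2-3)\Lambda}\le e^{-\Lambda}$ when $|y|\ge y_0$.

Using (6) for $|y|\le y_0$, we get $|\Phi|\le e^{-2c\Lambda}$ on the whole segment $|\operatorname{Im}s|\le\pi$. Fourier inversion gives $|w_k|e^{-(\operatorname{Re}s)(k-La)}\le e^{-2c\Lambda}G$, which implies (4). ∎

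**COROLLARY 7.** *Suppose $M\le L_j$ for all $j$. For every $j$ and $k\le k_j$ there is a function $\psi_{jk}$ such that, for $p\ge a_j+\delta_j$ and $K\sim\operatorname{Bin}(L_j,p)$,*
$$|\mathbb E\psi_{jk}(K)-\operatorname{bin}(M,p;k)|\le e^{-(1-8\epsilon)\pi^2A/8}.$$
*Moreover $\max|\psi_{jk}|=n^{-\omega(1)}$, uniformly in $j$ and $k$.*

PROOF. Let $\varphi(K)$ be the probability that the first $M$ of $L_j$ tosses contain $k$ heads, given $K$ heads in all. It does not depend on $p$, and its mean is $\operatorname{bin}(M,p;k)$. Put $a=a_j+3\epsilon\delta_j$ and $\delta=(1-3\epsilon)\delta_j$.

For $K>L_ja$, Hoeffding's inequality without replacement gives $\varphi(K)\le e^{-2M\epsilon^2\delta_j^2}=n^{-\omega(1)}$. Keep this part of $\varphi$, and replace the rest using Lemma 6. Here $\Lambda\ge(1-7\epsilon-o(1))A$, so $h$ close to $\pi/2$ suffices. ∎

### 2.3 Accuracy of the Expected Spend

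The sample of Line 3 has four disjoint parts.

- The first has $M$ prices, on which we evaluate $Z_0$.
- On the second we toss $j$-coins. Let $\hat b_{jk}$ be $\beta_j$ evaluated on the first $k$ prices with heads and the first $M-k$ with tails, or zero if there are too few. The $p_j$ are bounded away from 0 and 1, so a large enough multiple of $m$ prices makes a shortage negligibly likely. By the symmetry of $\beta_j$, the difference $\mathbb E\hat b_{jk}-b_{jk}$ is then negligible.
- The third has $m$ pairs $(X,X')$. For each pair we toss a coin with heads probability $(X-X')^2/2$. If $Y$ heads occur, let $V=(m+1)/(Y+1)$. Since $Y\sim\operatorname{Bin}(m,\operatorname{Var}X)$, a classical binomial identity gives
$$\operatorname{Var}X\cdot\mathbb EV=1-(1-\operatorname{Var}X)^{m+1}.\tag{7}$$
- The fourth has $m+2$ prices, reserved for *Probe* and $Z_2$.

These sizes determine $C_2$ in terms of $f,t,\eta$. Choose $R$ so that $(C_2+1)m\le\gamma n$, which also ensures $M\le L_j$. Finally, set $C_1=2C_0/(\theta f)$.

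**DEFINITION 8.** A probe, together with an estimate $Z_2$ computed from the reserved prices, is **valid** if the following hold for all $\mathcal P\in\mathcal C$ and all $j$, when it is run without the guard.

- (a) Using only $j$ and the reserved prices, it either declines to bid or proceeds. If it proceeds, it bids in $L_j$ auctions and returns a count $K$ whose law given the past is $\operatorname{Bin}(L_j,p_j)$.
- (b) It declines with negligible probability, unless $p_j\ge a_j+ft$.
- (c) Except with negligible probability, it has at most $(1-\epsilon)d+3\gamma n$ wins and at most $(1-\epsilon)(n-d)+3\gamma n$ losses.
- (d) $|Z_2|\le1$, and $\mathbb EZ_2$ equals the expected total saving of Line 4.

In the fully observable exchange, the probe bids 1 with probability $f$ in each of $L_j$ auctions and otherwise abstains. It tosses the $j$-coins of the announced prices and returns the number of heads. With $Z_2=0$, this probe is valid.

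**THEOREM 9.** *With a valid probe, Pace-Or-Audit always wins exactly $d$ impressions. On $\mathcal C$ it has $|\mathbb ES-T|\le e^{-(1-9\epsilon)\pi^2A/8}$ and $\mathbb E|S-T|=O(\sqrt{n\log n})$.*

PROOF. The guards give $D=d$. Lemma 4 and $|t'-t|=O(\rho)$ give $\mathbb E|S-T|=O(\sqrt{n\log n}+\rho n)$, which is the last claim.

Consider Lines 3–6 without the guard, on an unending sequence of auctions. Corollary 7 gives $|Z_1|\le1$. By Lemma 5 and the choice of $C_1$, we have $0\le\Theta\le2\theta d$ on every run.

Except with negligible probability, $Y\ge\eta m/2$. Then $V\le2/\eta$ and $J\le m$, so Lines 3 and 6 use at most $\gamma n$ auctions. By (c) and the choice of $\gamma$, Lines 3–6 have fewer than $d$ wins and fewer than $n-d$ losses, except with negligible probability. On that event the guard does not act before Line 7.

Line 7 saves nothing, and all our variables are polynomially bounded. We may therefore compute the expected saving without the guard, at negligible cost. Since $V$ is independent of $\Theta$, equations (2) and (7) and property (d) give, up to a negligible term,
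$$\mathbb E[S\mid\text{audit}]=d\mu-\mathbb EZ_2-\mathbb E\Theta=d(\mu-\theta)-\frac{1-\rho}{\rho}\,\mathbb E(Z_0+Z_1).$$
Line 8 gives
$$(1-\rho)\,\mathbb E[S\mid\text{pacing}]=T-\rho d(\mu-\theta)+(1-\rho)B .$$
Hence $\mathbb ES-T=(1-\rho)(B-\mathbb EZ_0-\mathbb EZ_1)$, up to a negligible term.

By (a) and the disjointness of the sample parts,
$$\mathbb EZ_1=\sum_j\Pr[\text{probe proceeds}\mid j]\sum_{k\le k_j}\mathbb E\hat b_{jk}\;\mathbb E\psi_{jk}(K).$$
Replace $\mathbb E\hat b_{jk}$ by $b_{jk}$ and $\mathbb E\psi_{jk}(K)$ by $\operatorname{bin}(M,p_j;k)$. This costs $O(n^3)e^{-(1-8\epsilon)\pi^2A/8}$.

Next, the probability of proceeding can be replaced by 1 at negligible cost. By (b), either it is negligibly far from 1, or $p_j\ge a_j+ft$ and $\sum_{k\le k_j}\operatorname{bin}(M,p_j;k)$ is negligible. What remains equals $B-\mathbb EZ_0$, by (3). The factor $n^3$ is absorbed because $A/\log n\to\infty$. ∎

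### 2.4 A Matching Lower Bound

Along a line of distributions, an agent's expected quantity and spend are polynomials. We show that if they were too accurate on the feasible side, they would remain accurate a short distance into the infeasible side.

**LEMMA 10.** *For every $\kappa>\pi^2/8$ there are $r>1$, $c>0$ and $x_0<0$ with the following property. Let $u$ be a polynomial and $\Lambda>0$. Suppose that $|u(x+iy)|\le e^{\Lambda y^2/2}$ for $|x+iy|\le r$, and that $|u|\le e^{-\kappa\Lambda}$ on $[1,r]$. Then $|u(x_0)|\le e^{-c\Lambda}$.*

PROOF. Choose $\pi/2<h<\sqrt{2\kappa}$. Choose a smooth even $\chi:\mathbb R\to[0,1]$, supported inside $(-h,h)$, with $\int_0^\infty\chi>\pi/2$. For $\operatorname{Re}\omega>0$, define
$$z(\omega)=1+\frac i\pi\int_{\mathbb R}\frac{s\chi(s)}{\omega-is}\,ds=1-\frac2\pi\int_0^\infty\frac{s^2\chi(s)}{\omega^2+s^2}\,ds .$$
This is a Cauchy integral of a smooth compactly supported function. So $z$ is bounded and holomorphic, and it extends continuously to the imaginary axis. Take $r>\max\{1,\sup|z|\}$.

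The first formula shows that $\operatorname{Im}z$ is the Poisson integral of $s\chi(s)$, so $|\operatorname{Im}z(is)|\le|s|$. The second shows that $z(is)\in[1,r]$ for $|s|\ge h$. The Poisson inequality for the bounded holomorphic function $u\circ z$ now gives, for real $\omega>0$,
$$\frac{\log|u(z(\omega))|}{\Lambda}\le\frac\omega\pi\left[\int_{|s|<h}\frac{s^2/2}{\omega^2+s^2}\,ds-\kappa\int_{|s|>h}\frac{ds}{\omega^2+s^2}\right].$$
As $\omega\downarrow0$, the bracket tends to $h-2\kappa/h<0$, and $z(\omega)$ tends to $1-\frac2\pi\int_0^\infty\chi<0$. Fix a small $\omega$ and let $x_0=z(\omega)$. ∎

**THEOREM 11.** *Part 2 of Theorem 2 holds in the fully observable exchange.*

PROOF. Define $\mathcal P_p$ as follows. Each auction has an independent uniform variable $U$ and a type, which is 1 with probability $p$ and 0 otherwise. The price is $U^{1/n}$ for type 1 and $U^n$ for type 0. This distribution has a positive density on $(0,1)$. The mean distance between price and type is $1/(n+1)$. Using (1), up to terms $O(1/n)$,
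$$\mu=p,\qquad\operatorname{Var}X=p(1-p),\qquad f\ell=(f-1+p)_+ .\tag{8}$$

Fix an agent, and let $u(p)$ be either $(\mathbb ED-d)/n$ or $(\mathbb ES-T)/n$. Conditioning on the sequence of types writes $u$ as a sum of terms $p^k(1-p)^{n-k}$, one per sequence, with coefficients in $[-1,1]$. Hence $|u(z)|\le(|z|+|1-z|)^n$. As $z=x+iy$ tends to a fixed $p_0\in(0,1)$, this gives
$$\log|u(x+iy)|\le(1+o(1))\frac{ny^2}{2p_0(1-p_0)}.\tag{9}$$

We treat the two edges of feasibility with the substitutions
$$p(\zeta)=t+(1+\epsilon)\delta_+\zeta\qquad\text{and}\qquad p(\zeta)=1-\tau-(1+\epsilon)f\delta_-\zeta .$$
Put $\Lambda=(1+\epsilon)^3A_+$ in the first case and $\Lambda=(1+\epsilon)^3A_-$ in the second. Take $r,c,x_0$ from Lemma 10 with $\kappa=\pi^2/8+\epsilon$. By (9), $u(p(\zeta))$ satisfies the growth hypothesis of that lemma.

By (8), $\mathcal P_{p(\zeta)}\in\mathcal C$ for $\zeta\in[1,r]$. The margin at the opposite edge stays bounded away from zero, because $(1-f)(1-t)>0$.

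Suppose the error is at most $e^{-\kappa\Lambda}$ on all these distributions. Applying Lemma 10 to both choices of $u$ shows that the error at $\zeta=x_0$ is at most $2ne^{-c\Lambda}<1$. But the targets are infeasible there.

- At the first edge, $t-\mu=\Omega(\delta_+)$. By (2), $\mathbb ES\le\mu d$, so the error is at least $d(t-\mu)>1$.
- At the second edge, $\ell-t=\Omega(\delta_-)$. Every run has $S\ge qD-\sum_i(q-X_i)_+$. With $q\in[0,1]$ optimal in (1), this gives $\mathbb ES\ge d\ell-q(d-\mathbb ED)$. The error is at least $d(\ell-t)>1$.

Each case is a contradiction, so the worst error exceeds $e^{-\kappa\Lambda}$ for both values of $\Lambda$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

## 3. PARTIALLY OBSERVABLE EXCHANGE

Only the probe of Section 2 used prices that the agent did not pay. Bidding 1 throughout would give it at most $d$ coins. It can get more from uniform random bids. Such a bid loses with probability $\mu\ge t$, and the indicator of a loss is itself a $*$-coin. A quota of $d$ wins therefore pays for about $d/(1-t)$ coins, if the supply lasts. We build a valid probe from this observation, and then show that no agent achieves a better exponent.

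**Subroutine** *Probe*$(j)$

10. Set $q\leftarrow1$ if $j=*$, and $q\leftarrow j$ otherwise. Set $r\leftarrow d/N_j$.
11. Let $\tilde w$ be the average of $(q-X)_+$ over $m$ reserved prices. If $\tilde w>r+\gamma$, decline.
12. Set $\lambda\leftarrow(r-\tilde w)/(1-\tilde w)$ if $\tilde w<r$, and $\lambda\leftarrow0$ otherwise.
13. In each of $L_j$ auctions:
    - Draw $U$ uniformly from $[0,1]$. With probability $\lambda$, bid 1. Otherwise bid $U$ if $U\le q$, and abstain if $U>q$.
    - If $j=*$, record heads when $X>U$.
    - If $j\ne*$ and $U\le q$, record heads when $X\le U$. If $U>q$, record heads with probability $f$.
14. Return the number of heads.

If the probe would decline, let $Z_2=0$. Otherwise draw a bid $b$ as in Line 13, without placing it. Using the last two reserved prices, let
$$Z_2=\frac{L_j}{n}(X'-X)\mathbf 1\{X\le b\},$$
where the indicator is zero for an abstention.

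### 3.1 Validity of the Probe

**LEMMA 12.** *With $N=\min\{n,d/(1-t)\}$, this probe can be run in the partially observable exchange and is valid.*

PROOF. When $U\le q$, both bidding $U$ and bidding 1 reveal whether $X\le U$. The recorded coin does not depend on which bid was placed. Given $X$, it shows heads with probability $g_j(X)$. This proves (a).

Let $w=\mathbb E(q-X)_+$. Except with negligible probability, $|\tilde w-w|\le\gamma$. So declining is negligibly likely when $w\le r$. For $j=*$ this always applies, since $w=1-\mu\le\max\{f,1-t\}=r$. For the other tests, $w>r=f$ implies $p_j\ge w>\tau+ft$. This proves (b).

If the probe proceeds, it wins each auction independently with probability $\lambda+(1-\lambda)w$. We have $\lambda+(1-\lambda)\tilde w\in[r,r+\gamma]$, so this probability is within $2\gamma$ of $r$ whenever $|\tilde w-w|\le\gamma$. Also
$$rL_j\le(1-\epsilon)d,\qquad(1-r)L_j\le(1-\epsilon)(n-d).$$
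Hoeffding's inequality now gives (c).

Finally, $(X'-X)\mathbf 1\{X\le b\}$ has mean $\operatorname{sav}(b)$ given $b$. The probe is called with probability $1/n$ and uses $L_j$ auctions. This proves (d). ∎

Theorem 9, with $\epsilon$ rescaled, now gives part 1 of Theorem 2 in both exchanges.

### 3.2 The Cost of Hidden Prices

**THEOREM 13.** *Part 2 of Theorem 2 holds in the partially observable exchange.*

PROOF. An agent for this exchange can also run in the fully observable one, so Theorem 11 applies to it. It remains to prove the bound at the edge $p_0=t$ with $d/(1-t)$ in place of $n$. The proof of Theorem 11 used the information model only through (9). It therefore suffices to prove (9) at $p_0=t$ with that replacement.

Fix the agent's randomness and the variables $U_1,\dots,U_n$ that define the prices. A bid below $U_i^n$ loses and reveals nothing, whatever the type. So the run is a finite binary decision tree that queries the type of auction $i$ only when the bid is at least $U_i^n$. Every answer 0 is a win. Hence every path contains at most $d$ zeros.

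If a leaf has $k$ ones and $l$ zeros, it contributes $z^k(1-z)^l$ to $u(z)$, times a coefficient in $[-1,1]$. For $|z|<1$, the numbers $|z|^k(1-|z|)^l$ sum to 1 over the leaves, and $|1-z|\ge1-|z|$. Averaging over the fixed randomness gives
$$|u(z)|\le\left(\frac{|1-z|}{1-|z|}\right)^d .$$
As $z=x+iy\to t$,
$$\log\frac{|1-z|}{1-|z|}=(1+o(1))\left(\frac{y^2}{2(1-t)^2}+\frac{y^2}{2t(1-t)}\right)=(1+o(1))\frac{y^2}{2t(1-t)^2}.$$
This is (9) with $d/(1-t)$ in place of $n$. ∎

## 4. CONCLUSIONS

For small feasibility margins and prices with variance bounded below, we have determined the best exponent with which an agent can meet quantity and spend targets in expectation. The polynomial errors, the multiplicative overspend and the constant-factor underspend in [6] can all be avoided on this class, but zero error is impossible. Hiding prices matters only at the underspending edge, and there only when $f<1-t$.

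The exponential bounds concern unconditional expectations. For the spend on a single run we prove only $\mathbb E|S-T|=O(\sqrt{n\log n})$, and the rare audit runs can miss the budget by $\Omega(n)$. Our agents also use the margins and the variance bound as inputs, and the functions $\psi_{jk}$ come from a duality argument. We leave open whether an efficient agent can reach the same exponent without these inputs, and what the exact exponent is for margins that are not small.
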